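# A sharp boundary between stable and unstable sparse portfolio selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the long-only portfolio with the fewest assets that meets a return target and a risk bound, when means and covariances are estimated from $T+1$ observations of $n$ assets. We assume independent Gaussian returns with a common mean and variance, with $n/T\to\infty$ and $\log n=O(\log T)$. The risk bound and the return target are placed at the scale of the estimation noise, where they are described by constants $a>0$ and $0<\gamma<1$. We determine, to leading order, the optimal number of assets. We also determine the least number attainable by a stable rule, that is, one whose Lipschitz constant with respect to the data is small compared with the norm of the portfolio. The two numbers coincide if and only if $\gamma>1/2$ and $a\le\gamma(2\gamma-1)^2/(4(1-\gamma))$. In this region, a stable method that runs in linear time is, with high probability, within a factor $1+\varepsilon$ of the global optimum. Outside it, no stable rule has this property for small $\varepsilon$, whatever its running time.

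**Keywords:** zero-norm programming; sparse portfolios; stability; average-case analysis; phase transition

## 1. Introduction

An investor who divides capital among $n$ assets must weigh expected return against risk. Let $\mu\in R^n$ be the vector of mean returns, $Q\in R^{n\times n}$ the covariance matrix, and $e$ the vector of all ones. Without short sales, a portfolio is a point of $\Delta=\{x\ge0:e^{\mathrm T}x=1\}$, and the Markowitz model [18] compares portfolios through $\mu^{\mathrm T}x$ and $x^{\mathrm T}Qx$. In practice $\mu$ and $Q$ are estimates, and the optimal weights react strongly to their errors.

Holding few assets lowers costs, and it has been argued that it also improves stability [7]. With these motivations, Di Lorenzo, Liuzzi, Rinaldi, Schoen and Sciandrone [9] considered the *sparsest portfolio* problem

$$
\begin{aligned}
\min_{x\in\Delta}\quad&\|x\|_0\\
\text{s.t.}\quad&\mu^{\mathrm T}x=\beta,\qquad x^{\mathrm T}Qx\le\alpha,
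\end{aligned}\tag{1}
$$

where $\|x\|_0$ counts the nonzero components. Problems of this type are NP-hard [5]. In [9], a concave approximation of (1) is minimized by Frank–Wolfe steps within a basin hopping scheme, and it is pointed out that this gives neither a guarantee nor a lower bound. An exact solver confirmed the solutions for a market of 79 assets. It could not do so for markets of 476 and 2196 assets, estimated from 212 weeks. Thus three questions remain when assets outnumber observations:

(a) how many assets does the sparsest portfolio hold?

(b) can a fast method reach this number?

(c) can such a portfolio be selected in a stable way?

Worst-case theory gives partial answers to (b). In [2], sparsity is approximated within a multiple of a restricted condition number, and in [17] this dependence is shown to be essentially necessary under a complexity hypothesis. The bounds in [1] rely on low rank and on Euclidean regularization, and the exact method in [3] also uses a ridge term.

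The closest results concern other random problems. In [10], the largest spurious correlation of a sparse combination of variables is studied. In [20], a greedy method with exponentially decreasing coefficients is shown to attain the Gaussian rate–distortion bound. In [4,12], a gap between the optimum and greedy or online methods is established for the largest average submatrix. In [14], the branching overlap gap property is used to find the exact limit of Lipschitz algorithms for spin glasses, and related limits have since been obtained for perceptron models [15] and polynomial systems [19]. These last works treat dense vectors. In (1), the support is a vanishing fraction of the coordinates and the weights are free.

In this work, we answer (a)–(c) for independent Gaussian returns with a common mean and variance, in the asymptotic regime stated in the abstract. The main contributions are:

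- an explicit formula for the optimal value of (1), which has three regimes in the risk–return plane;
- a stable linearization method that runs in linear time, together with a proof that no stable rule uses asymptotically fewer assets;
- the exact boundary of the region where this method is asymptotically globally optimal, and outside which maximal sparsity excludes stability.

Section 2 gives the model and the statements. Section 3 solves a deterministic control problem on which the proofs rest. The method is analysed in Section 4, the global optimum in Section 5, and the limit of stable rules in Section 6. Section 7 discusses the scope of the results.

## 2. Sample formulation of the sparsest portfolio problem

In this section, we fix the model and state the results. We make the following assumptions throughout.

(i) The returns of the $n$ assets in $T+1$ periods are independent $N(\mu_0,1)$ variables, and $\mu$ and $Q$ are their sample mean and sample covariance.

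(ii) As $n\to\infty$, we have $n/T\to\infty$ and $\log n=O(\log T)$.

(iii) With $L=2\log(n/T)$ and $\omega=L/T$, there are constants $a>0$ and $\gamma\in(0,1)$ such that

$$\alpha=a\omega,\qquad \beta=\mu_0+\gamma\sqrt{L/(T+1)}.$$

Subtracting $\mu_0$ and applying an orthogonal transformation to the periods turns the data into a standard Gaussian matrix $H\in R^{(T+1)\times n}$, with top row $g^{\mathrm T}$ and remaining block $G$, such that

$$\mu=\mu_0e+g/\sqrt{T+1},\qquad Q=G^{\mathrm T}G/T.$$

Up to the scale of $g$, the same law describes the fitted intercepts and residual covariance in a Gaussian model with observed factors, a common intercept and unit specific variances.

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_1$ for the $l_1$ norm, and put

$$\operatorname{risk}(x)=|Gx|^2/L,\qquad \operatorname{ret}(x)=g^{\mathrm T}x/\sqrt L.$$

The feasible set of (1) is $S=\{x\in\Delta:\operatorname{risk}(x)\le a,\ \operatorname{ret}(x)=\gamma\}$. Let $k^\star$ be the optimal value.

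A *rule* consists, for each $n$, of a measurable set $\Omega$ of data matrices and a map $A$ that assigns a feasible portfolio to each $H\in\Omega$. Its *sensitivity* $\Lambda$ is the least constant such that

$$|A(H)-A(H')|\le\Lambda\|H-H'\|_F\qquad(H,H'\in\Omega).$$

The portfolios of interest have norm of order $\sqrt\omega$. Accordingly, we call a rule *stable* if $\Lambda=o(\sqrt\omega)$.

We now define two thresholds. Let $u\in(0,1)$ solve

$$a=\frac{(1-\gamma)u^2}{(1-u)^2}\left(1-\gamma+\frac{2\gamma u}{1+u}\right).\tag{2}$$

The right side has positive derivative in $u$ and range $(0,\infty)$, so $u$ is a smooth function of $(a,\gamma)$. Set

$$b=\frac{\gamma(1-u)}{(1-\gamma)(1+u)},\qquad \kappa_1(a,\gamma)=-2\log u-2(1-b)(1-u).\tag{3}$$

Next, let

$$
\begin{aligned}
\mathcal R_1&=\{(a,\gamma):(a+\gamma^2)\log(1+\gamma^2/a)\le1\},\\
\mathcal R_3&=\Big\{(a,\gamma):\gamma>\tfrac12,\ a\le\frac{\gamma(2\gamma-1)^2}{4(1-\gamma)}\Big\},
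\end{aligned}
$$

and let $\mathcal R_2$ contain the remaining pairs. With $z=\sqrt{a/(a+\gamma^2)}$, the region $\mathcal R_3$ is described by $z\le2\gamma-1$. There we have

$$(a+\gamma^2)\log(1+\gamma^2/a)\ge\frac{1+z}{2(1-z)}\log\frac1z>1,$$

so the regions are disjoint. With $\psi(v)=v-1-\log v$, define

$$
\kappa_0(a,\gamma)=\begin{cases}
\text{the root }\kappa\in(0,\frac1{a+\gamma^2}]\text{ of }\psi(a\kappa)+\gamma^2\kappa=\kappa&\text{in }\mathcal R_1,\\
\log(1+\gamma^2/a)&\text{in }\mathcal R_2,\\
\kappa_1(a,\gamma)&\text{in }\mathcal R_3.
\end{cases}
$$

The root exists and is unique, because $\psi(a\kappa)+\gamma^2\kappa$ decreases strictly from $+\infty$ to $\log(1+\gamma^2/a)$ on the stated interval. This also shows that $\kappa_0$ is continuous on the open set $\mathcal R_1\cup\mathcal R_2$.

**THEOREM 2.1** *Under* (i)–(iii), *$\omega k^\star\to\kappa_0(a,\gamma)$ in probability.*

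**THEOREM 2.2** *Under* (i)–(iii), *for every $\kappa>\kappa_1(a,\gamma)$ there is a rule with $\mathbb P(\Omega)\to1$ that uses at most $\kappa/\omega$ assets. It takes $O(nT)$ arithmetic operations, given constants that do not depend on the data. Its sensitivity is at most $L^{O(1)}/T$, so it is stable.*

**THEOREM 2.3** *Under* (i)–(iii), *if $0<\kappa<\kappa_1(a,\gamma)$, then every stable rule that uses at most $\kappa/\omega$ assets has $\mathbb P(\Omega)\to0$.*

**THEOREM 2.4** *We have $\kappa_0<\kappa_1$ outside $\mathcal R_3$. Hence, under* (i)–(iii), *the following holds if and only if $(a,\gamma)\in\mathcal R_3$: for every $\varepsilon>0$, some stable rule returns a feasible portfolio with at most $(1+\varepsilon)k^\star$ assets with probability tending to one.*

For example, at $\gamma=0.1$ and $a=3.4\times10^{-4}$ the formulas give $\kappa_0\approx5.4$ and $\kappa_1\approx6.1$.

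We close the section with the probabilistic tools. The abbreviation *whp* means with probability tending to one. For fixed $t>0$,

$$\#\{P\subset\{1,\dots,n\}:|P|\le t/\omega\}\le \exp\big((t+o(1))T/2\big).\tag{4}$$

We use Gaussian concentration in two forms [16]. A 1-Lipschitz function of a standard Gaussian vector has variance at most 1, and deviates from its mean by more than $t$ with probability at most $2\exp(-t^2/2)$. The distance to a set of probability at least $1/2$ exceeds $t$ with probability at most $\exp(-t^2/2)$.

**LEMMA 2.5** *Let $Z$ be a standard Gaussian matrix with $T$ or $T+1$ rows and at most $3n$ columns.*

(a) *Let $W\ge0$ be the least number such that $|Zx|\le\sqrt L|x|_1+W|x|$ for all $x$. Then $W\le2\sqrt T$ whp, and $\mathbb EW^2\le4T$ for large $n$.*

(b) *If $p=o(T)$, there is $\varepsilon_n\to0$ such that, for each fixed set $P$ of at most $p$ columns, with probability at least $1-\varepsilon_n^2$,*

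$$|Zx|\ge(1-\varepsilon_n)\sqrt T|x|-\sqrt L|x_{P^c}|_1\quad\text{for all }x.\tag{5}$$

*Proof* Let $\xi$ and $\xi'$ be standard Gaussian vectors in the domain and the range space of $Z$. For continuous $f$ and either sign, the Slepian–Gordon inequalities [13] give

$$\mathbb E\max_{|x|=1}\big[\pm(|Zx|-\mathbb E|\xi'|)-f(x)\big]\le\mathbb E\max_{|x|=1}\big[\xi^{\mathrm T}x-f(x)\big].$$

Integration of the normal density gives

$$\mathbb E\sum_i(|\xi_i|-\sqrt L)_+^2\le6nL^{-3/2}\exp(-L/2)=o(T).\tag{6}$$

For $f(x)=\sqrt L|x_{P^c}|_1$, the right side of the comparison is therefore at most $\sqrt p+o(\sqrt T)$. The maxima on the left are 1-Lipschitz in $Z$, so concentration proves (b) and, with $P=\emptyset$, (a). ■

In particular, with $C_0=(\sqrt a+2)^2$ and for any fixed $t$, whp

$$|x|^2\le C_0\omega\quad\text{for all }x\in\Delta\text{ with }\operatorname{risk}(x)\le a,\tag{7}$$

$$|Hx|\le(\sqrt t+2)\sqrt T|x|\quad\text{for all }x\text{ with }\|x\|_0\le t/\omega.\tag{8}$$

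## 3. A control problem for the weights

In this section, we solve the deterministic problem behind $\kappa_1$. As motivation, suppose that capital is invested gradually, and that a small amount $m$ is placed in new assets with weight $\omega w$ each. This uses $m/(\omega w)$ assets and adds $wm$ to the risk. By choosing the assets well, one can also raise the return by $\sigma m$ and lower the square root of the risk by $cm$, where $c^2+\sigma^2\le1$. We now give the best schedule for $w$, $c$ and $\sigma$, with a certificate of optimality.

Let $w_0=(1-\gamma)/(1-u)^2$ and $\nu=bw_0$, so that $\nu(1-u^2)=\gamma$. Define a smooth decreasing function $\tau:[0,1]\to[u,1]$ by

$$m=w_0\big[(1-\tau)^2+b(1-\tau^2)\big].$$

Then $\tau(0)=1$, $\tau(1)=u$ and $\tau'=-1/[2w_0(1-(1-b)\tau)]$. Define the following functions of $m$:

$$w=w_0\tau,\qquad \rho=w\,(1-(1-b)\tau),\qquad \sigma=\frac{b\tau}{1-(1-b)\tau},\qquad c=\sqrt{1-\sigma^2},$$

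$$s=\rho^2c^2=w^2(1-\tau)(1-\tau+2b\tau),\qquad \lambda=\tau^{-2},\qquad \phi=\lambda\rho+\frac{\nu^2}{\lambda\rho}.$$

Differentiation and the change of variable from $m$ to $\tau$ give

$$s'=w-2c\sqrt s,\quad s(0)=0,\quad s(1)=a,\quad \int_0^1\sigma=\gamma,\quad\int_0^1\frac1w=\kappa_1,\tag{9}$$

$$\lambda'=\lambda/\rho,\qquad\lambda\rho\sigma=\nu,\qquad\int_0^1\sqrt\lambda=w_0\kappa_1.\tag{10}$$

It follows that $(\lambda s)'-2\nu\sigma=\lambda w-\phi$. Since $\lambda w=w_0^2/w$, integration yields

$$\lambda(1)a-2\nu\gamma=w_0^2\kappa_1-\int_0^1\phi.\tag{11}$$

**LEMMA 3.1** *If $0\le M\le M+m\le1$, $r\ge0$, $\hat c\ge0$ and $\hat c^2+\hat\sigma^2\le1$, then*

$$\lambda(M+m)(r-\hat cm)_+^2-\lambda(M)r^2-2\nu\hat\sigma m\ge-\int_M^{M+m}\phi.$$

*Proof* With $y=(r-\hat cm)_+$, the derivative of the left side in $m$ is

$$\lambda'y^2-2(\lambda y\hat c+\nu\hat\sigma)\ge\frac{\lambda y^2}{\rho}-2\sqrt{\lambda^2y^2+\nu^2}\ge\frac{\lambda y^2}{\rho}-\frac{\lambda^2y^2+\nu^2}{\lambda\rho}-\lambda\rho=-\phi.\qquad■$$

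**PROPOSITION 3.2** *For $j=1,\dots,J$, let $m_j,c_j,r_j,\varepsilon_j\ge0$, $q_j>0$ and $c_j^2+\sigma_j^2\le1$. Suppose that $\sum m_j=1$, $r_0=0$ and*

$$r_j^2\ge(r_{j-1}-c_jm_j)_+^2+q_j-\varepsilon_j.$$

*Put $a'=r_J^2+\sum\varepsilon_j$, $\gamma'=\sum\sigma_jm_j$ and $K=\sum m_j^2/q_j$. Then*

$$\lambda(1)(a'-a)-2\nu(\gamma'-\gamma)\ge w_0^2\kappa_1(\kappa_1/K-1).\tag{12}$$

*In particular, $a'\le a$ and $\gamma'\ge\gamma$ imply $K\ge\kappa_1(a,\gamma)$.*

*Proof* Let $\lambda_j=\lambda(m_1+\dots+m_j)\le\lambda(1)$. Summing Lemma 3.1 gives

$$\lambda(1)a'-2\nu\gamma'\ge\sum\lambda_jq_j-\int_0^1\phi.$$

Since $\lambda$ increases, the Cauchy–Schwarz inequality and (10) give $K\sum\lambda_jq_j\ge(\sum\sqrt{\lambda_j}\,m_j)^2\ge w_0^2\kappa_1^2$. Now subtract (11). ■

The schedule can be discretized as follows. For $j=1,\dots,J$, set

$$c_j=c\Big(\frac{j-1}J\Big),\quad\sigma_j=\sigma\Big(\frac{j-1}J\Big),\quad r_j=\sqrt{s(j/J)},\quad w_j=J\Big[r_j^2-\Big(r_{j-1}-\frac{c_j}J\Big)^2\Big],\tag{13}$$

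with $r_0=0$. By (9), $\max_j|w_j-w(j/J)|\to0$ as $J\to\infty$. Thus $w_j>0$ for large $J$, and

$$\sum_j\frac{\sigma_j}J\to\gamma,\qquad\sum_j\frac1{Jw_j}\to\kappa_1,\qquad\sum_j\frac{w_j}J\to\int_0^1w.\tag{14}$$

The next proposition explains where $\mathcal R_3$ comes from.

**PROPOSITION 3.3** *Let $\bar\kappa(a,\gamma)=\inf_{1\le y<1/\gamma}\kappa_1(y^2a,y\gamma)$. Then $\bar\kappa=\kappa_1$ in $\mathcal R_3$, and $\bar\kappa=\log(1+\gamma^2/a)<\kappa_1$ elsewhere. Moreover, $\bar\kappa$ is continuous.*

*Proof* Apply (12) to the discretized schedule of another pair $(a',\gamma')$, with $m_j=1/J$ and $q_j=w_j/J$, and let $J\to\infty$. We obtain (12) with $K=\kappa_1(a',\gamma')$. Equality holds at $(a',\gamma')=(a,\gamma)$, so $w_0^2\nabla\kappa_1=(-\lambda(1),2\nu)$. Therefore

$$\frac{d}{dy}\kappa_1(y^2a,y\gamma)\Big|_{y=1}=\frac{2(\nu\gamma-\lambda(1)a)}{w_0^2}=2(1-u)(b-1)\big(b(1+u)+1-u\big).$$

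Now $b\ge1$ is equivalent to $u\le2\gamma-1$, and by (2) to $(a,\gamma)\in\mathcal R_3$. Along the curve $y\mapsto(y^2a,y\gamma)$, the number $z=\sqrt{a/(a+\gamma^2)}$ is constant. Hence $\kappa_1$ decreases strictly until the curve enters $\mathcal R_3$, at $y\gamma=(1+z)/2$, and increases afterwards. At the entry point, $b=1$ and $u=z$, so $\kappa_1=-2\log z=\log(1+\gamma^2/a)$. All the claims follow. ■

## 4. A linearization method as stable optimizer

In this section, we prove Theorem 2.2. As in the Frank–Wolfe method, each step ranks the assets by the gradient of a function of return and risk. As in the greedy procedures of [12,20], each step inspects a fresh group of assets.

Fix a large $J$ and the schedule (13). Take disjoint groups $I_1,\dots,I_J$ of $\lfloor n/J\rfloor$ assets each. For a standard normal variable $\xi$, define $\theta_j$ by

$$|I_j|\,\mathbb P(\xi>\theta_j)=1/(Jw_j\omega).$$

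Then $\theta_j^2/L\to1$. Let $\chi(t)=\min\{1,t_+\}$, and let $H_i$ be the $i$th column of $H$.

**Staged linearization (SL) algorithm**

1. Let $x=0$.
2. For $j=1,\dots,J$, form the unit vector $v_j=(\sigma_j,\,-c_jGx/|Gx|)$ and set

$$x_i=\omega w_j\,\chi\big(L(H_i^{\mathrm T}v_j-\theta_j)\big)\qquad(i\in I_j).$$

Since $c_1=0$, we read $v_1$ as $(1,0)$. The number $H_i^{\mathrm T}v_j$ is the $i$th partial derivative of $\sigma_jg^{\mathrm T}x-c_j|Gx|$.

**PROPOSITION 4.1** *For fixed large $J$, the output of SL satisfies, in probability,*

$$e^{\mathrm T}x\to1,\quad \operatorname{risk}(x)\to a,\quad\operatorname{ret}(x)\to\sum\frac{\sigma_j}J,\quad\omega\|x\|_0\to\sum\frac1{Jw_j},\quad\frac{|x|^2}\omega\to\sum\frac{w_j}J.$$

*Proof* Condition on the first $j-1$ groups, and let $x^j$ be the vector added at step $j$. The variables $\xi_i=H_i^{\mathrm T}v_j$, $i\in I_j$, are independent and standard normal. The number exceeding $\theta_j$ is binomial with mean $1/(Jw_j\omega)\to\infty$. Given $\xi_i>\theta_j$, the mean excess is $O(1/\theta_j)$, and the probability that the excess is below $1/L$ is $O(\theta_j/L)=o(1)$. Hence, in probability,

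$$\omega\|x^j\|_0\to\frac1{Jw_j},\qquad e^{\mathrm T}x^j\to\frac1J,\qquad\frac{|x^j|^2}{\omega}\to\frac{w_j}J,\qquad\frac{v_j^{\mathrm T}Hx^j}{\sqrt L}\to\frac1J.$$

Given the $\xi_i$, the component of $Hx^j/\sqrt L$ orthogonal to $v_j$ is an isotropic Gaussian vector in dimension $T$. Its squared norm tends to $w_j/J$, and its inner product with any previously determined unit vector tends to zero. Thus the return increases by $\sigma_j/J+o(1)$. By induction, the risk after step $j$ tends to $(r_{j-1}-c_j/J)^2+w_j/J=r_j^2$. ■

A small correction enforces the constraints exactly. Fix a small $\varepsilon>0$, and let $x^\circ$ be the equally weighted portfolio of the first $\lceil\varepsilon/\omega\rceil$ assets.

**LEMMA 4.2** *Let $x\ge0$ satisfy, in probability, $e^{\mathrm T}x\to1$, $\operatorname{ret}(x)\to\gamma'\in(\gamma,\gamma+2\varepsilon]$ and $\sqrt{\operatorname{risk}(x)}\to\sqrt a-3\sqrt\varepsilon/\gamma$. Put*

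$$\hat x=\frac{x}{e^{\mathrm T}x},\qquad t=\frac{\operatorname{ret}(\hat x)-\gamma}{\operatorname{ret}(\hat x)-\operatorname{ret}(x^\circ)}.$$

*Then $(1-t)\hat x+tx^\circ\in S$ whp.*

*Proof* We have $\operatorname{ret}(x^\circ)\to0$ and $\operatorname{risk}(x^\circ)\to1/\varepsilon$. Thus $t\to1-\gamma/\gamma'$, which lies in $(0,1)$ and is at most $2\varepsilon/\gamma$. The return is exactly $\gamma$. By the triangle inequality, the square root of the risk is at most $\sqrt a-\sqrt\varepsilon/\gamma+o(1)$. ■

*Proof of Theorem 2.2* Run SL for the pair

$$\big((\sqrt a-3\sqrt\varepsilon/\gamma)^2,\ \gamma+\varepsilon\big)\tag{15}$$

and apply Lemma 4.2. Take $\varepsilon$ small and then $J$ large. By (14) and the continuity of $\kappa_1$, whp the result is feasible and has at most $\kappa/\omega$ assets. Each column is used a bounded number of times, which gives the operation count.

Let $\Omega$ be the event that these conclusions hold, that (8) holds with $t=2\kappa$, and that the quantities in the last two proofs are within a small fixed distance of their limits. On $\Omega$, the risk after each step and the denominators in Lemma 4.2 are bounded away from zero.

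Take $H,H'\in\Omega$, put $d=\|H-H'\|_F$, and let $d_j$ be the distance between the two iterates after step $j$. The iterates have norm $O(\sqrt\omega)$, so (8) gives

$$|v_j-v_j'|\le C(\sqrt\omega\,d+\sqrt T\,d_{j-1})/\sqrt L.$$

The two vectors added at step $j$ differ only on the union of their supports. By (8), the corresponding submatrix of $H$ has norm $O(\sqrt T)$. Hence

$$d_j\le d_{j-1}+C\omega L\big(d+\sqrt T|v_j-v_j'|\big)\le C'\big(\omega Ld+L^{3/2}d_{j-1}\big),$$

and $d_J\le L^{O(1)}d/T$. The scalars in Lemma 4.2 change by $O(d_J/\sqrt\omega+d/\sqrt T)$, and they multiply vectors of norm $O(\sqrt\omega)$. The final portfolios therefore differ by $O(d_J+\omega d)$. ■

## 5. The global optimum

In this section, we prove Theorems 2.1 and 2.4. The main step shows that every sparse portfolio, however it was found, can be represented by a schedule as in Proposition 3.2 that uses essentially no more capital. We use a union bound at several levels, as in the generalized random energy model [8]. The one-level version is familiar from the study of restricted isometry constants [6].

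Put $F(y)=\psi(\min\{ay,1\})+\gamma^2y$.

**PROPOSITION 5.1** *Fix $\kappa>0$, and let $S_\kappa$ be the set of $x\in\Delta$ with $\operatorname{risk}(x)\le a$, $\operatorname{ret}(x)\ge\gamma$ and $\|x\|_0\le\kappa/\omega$.*

(a) *For every $\kappa'>\kappa$, whp all $x\in S_\kappa$ satisfy $F(\omega/|x|^2)\le\kappa'$.*

(b) *If $\kappa<\bar\kappa(a,\gamma)$, then whp $S_\kappa$ is empty.*

*Proof* Fix $0<\varepsilon\le\delta$, and put $k'=\lceil\delta/\omega\rceil$ and $J=\lceil\kappa/\delta\rceil$. Call $x\ge0$ a *grid vector* if its components are multiples of $\varepsilon\omega$, $e^{\mathrm T}x\le1$ and $\|x\|_0\le Jk'$. Sort its nonzero components in decreasing order, breaking ties by index. Cut them into blocks $x^1,x^2,\dots$ of $k'$ components, the last one possibly shorter. Set

$$q_j=|x^j|^2/\omega,\qquad\pi_j=e^{\mathrm T}x^j,\qquad Y_j=G(x^1+\dots+x^j)/\sqrt L,\qquad Y_0=0.$$

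Both $q_j$ and $\pi_j$ are nonincreasing.

Let $\xi_j$ be the component of $Gx^j/\sqrt{Lq_j}$ along $Y_{j-1}$, using a fixed direction when $j=1$. Let $v_j$ be the squared length of its orthogonal component, and let $\zeta_j=\operatorname{ret}(x^j)/\sqrt{q_j}$. For fixed $x$, all these variables are independent, with $\xi_j,\zeta_j\sim N(0,1/T)$ and $Tv_j\sim\chi^2_{T-1}$. Put

$$h_j=\xi_j^2+\zeta_j^2+\psi(v_j).$$

Cramér's bound gives $\mathbb P(h_1+\dots+h_j\ge y)\le\exp(-(y-o(1))T/2)$.

A given support carries at most $2^{Jk'+1/(\varepsilon\omega)}=\exp(o(T))$ grid vectors. By (4), there are at most $\exp((j\delta+o(1))T/2)$ choices of the first $j$ blocks. Hence, whp, for all grid vectors and all $j$,

$$h_1+\dots+h_j\le j\delta+\varepsilon.\tag{16}$$

Take a point of $S_\kappa$ and round it down to a grid vector $x$. The error has $l_1$ norm at most $\kappa\varepsilon$ and Euclidean norm at most $\varepsilon\sqrt{\kappa\omega}$. By Lemma 2.5(a), rounding changes the return and the square root of the risk by $O(\varepsilon)$. Before rounding, the squared norm lies in $[\omega/\kappa,C_0\omega]$, by the Cauchy–Schwarz inequality and (7).

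For (a), take $\delta=\kappa$, so that there is one block. Since $\operatorname{risk}(x)\ge q_1v_1$, inequality (16) gives

$$\psi\big(\min\{\operatorname{risk}(x)/q_1,1\}\big)+\operatorname{ret}(x)^2/q_1\le\kappa+\varepsilon.$$

For small $\varepsilon$, uniform continuity proves (a).

For (b), take $\varepsilon=\delta$ small. Below, $C$ does not depend on $\delta$. Define

$$m_j=\sqrt{q_jh_j},\qquad M=\sum m_j,\qquad (c_j,\sigma_j)=(|\xi_j|,\zeta_j)/\sqrt{h_j}.$$

Then $c_j^2+\sigma_j^2\le1$, $\sum\sigma_jm_j=\operatorname{ret}(x)$ and $\sum m_j^2/q_j\le\kappa+2\delta$. Since $1-v\le\sqrt{2\psi(v)}$ for all $v>0$,

$$|Y_j|^2\ge(|Y_{j-1}|-c_jm_j)_+^2+q_j-\varepsilon_j,\qquad\varepsilon_j=q_j\sqrt{2h_j}.$$

Summation by parts in (16) gives $\sum q_jh_j\le2\delta\sum q_j$. As $\sum q_j\le C_0$, the Cauchy–Schwarz inequality gives $\sum\varepsilon_j\le2C_0\sqrt\delta$.

We next bound $M$. For $j\ge2$, each component of $x^j$ is at most $\pi_{j-1}/k'$. Thus $q_j\le\pi_{j-1}^2/\delta$ and

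$$m_j\le\pi_{j-1}\sqrt{h_j/\delta}\le\tfrac12\pi_{j-1}(1+h_j/\delta).$$

A second summation by parts gives $\sum_{j\ge2}\pi_{j-1}h_j/\delta\le1+2\pi_1$. Both $m_1$ and $\pi_1$ are at most $\sqrt{2C_0\delta}$. Therefore

$$M\le m_1+1+\pi_1\le\bar M:=1+C\sqrt\delta.$$

Choose $a^+=a+C\sqrt\delta$ and $\gamma^-=\gamma-C\delta$ so that $\operatorname{risk}(x)+\sum\varepsilon_j\le a^+$ and $0<\gamma^-<\operatorname{ret}(x)\le M$. Divide $m_j$ and $|Y_j|$ by $M$, and divide $q_j$ and $\varepsilon_j$ by $M^2$. This leaves $\sum m_j^2/q_j$ unchanged, so Proposition 3.2 gives

$$\kappa+2\delta\ge\kappa_1(a^+/M^2,\gamma^-/M)\ge\bar\kappa(a^+/\bar M^2,\gamma^-/\bar M).$$

By the continuity of $\bar\kappa$, this is impossible for small $\delta$ when $\kappa<\bar\kappa(a,\gamma)$. ■

Outside $\mathcal R_3$, the matching portfolios are obtained nonconstructively. We combine a truncated second moment with concentration, following the idea of [11].

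**PROPOSITION 5.2** *If $(a,\gamma)\notin\mathcal R_3$, there are random vectors $x\ge0$ with $\|x\|_0\le\kappa_0/\omega$ such that $e^{\mathrm T}x\to1$, $\operatorname{risk}(x)\to a$ and $\operatorname{ret}(x)\to\gamma$ in probability.*

*Proof* Let $q=1/\kappa_0$ in $\mathcal R_1$ and $q=a+\gamma^2$ in $\mathcal R_2$. Put $v=a/q<1$ and

$$D(y)=\psi(1-y(1-v))+y\gamma^2/q\qquad(0\le y\le1).$$

This function is convex and increasing, with $D(0)=0$ and $D(1)=\kappa_0$. We first find a positive, continuous, nonincreasing profile $\tilde w$ on $[0,\kappa_0]$ such that

$$\int_0^{\kappa_0}\tilde w=1,\qquad\int_0^{\kappa_0}\tilde w^2=q,\qquad D\Big(\frac1q\int_0^t\tilde w^2\Big)\le t\quad(0\le t\le\kappa_0).\tag{17}$$

*Case I:* In $\mathcal R_1$, take $\tilde w=1/\kappa_0$ and use the convexity of $D$.

*Case II:* In $\mathcal R_2$, we have $D(y)=-\log(1-y(1-v))$ and $v=\exp(-\kappa_0)$. Take $\tilde w(t)$ proportional to $\exp(-\vartheta t/2)$, with $0\le\vartheta\le1$ and $\int\tilde w^2=q$. The last condition in (17) is an equality for $\vartheta=1$. It remains valid for smaller $\vartheta$, since lowering $\vartheta$ lowers $\int_0^t\tilde w^2$. The integral of $\tilde w$ equals $\sqrt{q\kappa_0}>1$ at $\vartheta=0$ and $2\gamma/(1+\sqrt v)<1$ at $\vartheta=1$. An intermediate value gives (17).

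Now let $k=\lfloor\kappa_0/\omega\rfloor$, and form $k$ disjoint groups of $N=\lfloor n/k\rfloor$ assets. A *choice* picks one asset from each group $l$ and gives it weight $\omega\tilde w(l\omega)$. Every choice $x$ has $e^{\mathrm T}x\to1$ and $|x|^2/\omega\to q$. For a set $I$ of groups, let $y_I=|x_I|^2/|x|^2$. By (17), uniformly in $I$,

$$D(y_I)\le\omega|I|+o(1).\tag{18}$$

For a fixed choice, define a new law $\tilde{\mathbb P}$ of its $k$ columns. Under this law, $Hx/|x|$ has independent components, the first $N(\gamma\sqrt{T/q},1)$ and the others $N(0,v)$. The conditional law of the columns given $Hx$ is unchanged. Let $f$ be the density of $\tilde{\mathbb P}$ with respect to $\mathbb P$, and let $f_I$ be the density of its marginal on the columns in $I$.

For $I\ne\emptyset$, the density $f_I$ depends only on $Hx_I/|x_I|$. Under $\tilde{\mathbb P}$, this vector has independent components, the first $N(\gamma\sqrt{y_IT/q},1)$ and the others $N(0,1-y_I(1-v))$. Thus $\log f_I$ has $\tilde{\mathbb P}$-mean $TD(y_I)/2$. By Gaussian and chi-square tail bounds, for fixed $\varepsilon>0$ the inequality

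$$f_I\le\exp\big(T(D(y_I)+\varepsilon)/2\big)\tag{19}$$

fails with $\tilde{\mathbb P}$-probability exponentially small in $T$, uniformly in $I$.

Call the choice *good* if (19) holds for all $I$ and

$$|\operatorname{ret}(x)-\gamma|+\big|\sqrt{\operatorname{risk}(x)}-\sqrt a\big|\le\varepsilon.\tag{20}$$

Let $\Xi$ be the average of $f\,1_{\rm good}$ over all choices. Since $2^k=\exp(o(T))$, we have $\mathbb E\Xi=\tilde{\mathbb P}(\text{good})\to1$.

Suppose that two choices agree exactly on $I$. Conditioning on their common columns bounds the expected product of their terms by $\mathbb E[f_I^2;\ (19)\text{ holds}]$, which is at most the right side of (19). The fraction of such pairs is at most $N^{-|I|}=\exp(-T\omega|I|/2+o(T))$. By (18), $\mathbb E\Xi^2\le\exp(\varepsilon T)$ for large $n$. Hence a good choice exists with probability at least $\frac12\exp(-\varepsilon T)$.

The minimum over all choices of the left side of (20) is $O(T^{-1/2})$-Lipschitz in $H$. By concentration, it is whp at most $\varepsilon+C\sqrt\varepsilon$, with $C$ independent of $\varepsilon$. Since $\varepsilon$ is arbitrary, a minimizing choice has the required properties. ■

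*Proof of Theorem 2.1* In $\mathcal R_3$, the upper bound follows from Theorem 2.2. Elsewhere, apply Proposition 5.2 to the pair (15), use Lemma 4.2, and let $\varepsilon\to0$.

In $\mathcal R_2\cup\mathcal R_3$, the lower bound follows from Propositions 3.3 and 5.1(b). In $\mathcal R_1$, let $\kappa<\kappa_0$. Any $x\in S_\kappa$ has $\omega/|x|^2\le\kappa$, and hence $F(\omega/|x|^2)>F(\kappa_0)=\kappa_0$. Proposition 5.1(a), with $\kappa'=\kappa_0$, excludes this whp. ■

*Proof of Theorem 2.4* In $\mathcal R_2$, the strict inequality is part of Proposition 3.3. In $\mathcal R_1$, put $q=\int_0^1w$. Since $w$ is not constant, the Cauchy–Schwarz inequality and (9) give $1/q<\kappa_1$.

Apply Proposition 5.1(a), with slightly relaxed values of $a$, $\gamma$ and $\kappa$, to the normalized output of SL. Letting the relaxation vanish and $J\to\infty$, Proposition 4.1 and (14) give $F(1/q)\le\kappa_1$. If $\kappa_1\le\kappa_0$, we would instead have $F(1/q)>F(\kappa_0)=\kappa_0\ge\kappa_1$. Thus $\kappa_0<\kappa_1$.

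The final assertion follows from Theorems 2.1–2.3, the last of which is proved independently in the next section. ■

## 6. Instability below the threshold

In this section, we prove Theorem 2.3. We reveal the data gradually and show that the conditional mean of a stable rule obeys the constraints of Section 3. The use of conditionally independent continuations of the data comes from [14]; see also [15,19]. To handle sparsity, we subtract a small amount from each conditional weight, which identifies the capital already committed.

*Proof of Theorem 2.3* Suppose that, along a subsequence, a stable rule uses at most $k=\lfloor\kappa/\omega\rfloor$ assets and $\mathbb P(\Omega)$ is bounded away from zero. We show that $\kappa\ge\kappa_1$.

Remove from $\Omega$ the data for which (7) or the bound $W\le2\sqrt T$ for $H$ fails. By Kirszbraun's theorem, a Lipschitz map between Euclidean spaces extends from any subset with the same constant. After extending and projecting, we may assume that $A$ is $\Lambda$-Lipschitz everywhere, with values in the convex set $\{x\in\Delta:|x|^2\le C_0\omega\}$. By concentration, $d(H)=\operatorname{dist}(H,\Omega)$ has a bounded second moment.

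Fix a large integer $J$ and $\eta\in(0,1)$, and put $\delta^2=(1+C_0)/J$. Below, $C$ depends only on $a,\gamma,\kappa$, and $o(1)$ refers to $n\to\infty$ with $J$ and $\eta$ fixed. For a random vector $X$, write $\|X\|=(\mathbb E|X|^2)^{1/2}$.

*Step 1: committed capital.* Let $B(t)$ be a matrix Brownian motion with $B(1)=H$. The martingale $y(t)=\mathbb E[A(H)\mid B(t)]$ is a $\Lambda$-Lipschitz function of $B(t)$. By continuity, there are times $0=t_0<\dots<t_J=1$ between which $t+\|y(t)\|^2/\omega$ increases by at most $\delta^2$. Write $\mathbb E_j$ for expectation given the process up to $t_j$, and set

$$X_j=(y(t_j)-\eta\omega e)_+,\qquad M_j=\mathbb E\,e^{\mathrm T}X_j,\qquad m_j=M_j-M_{j-1},\qquad V_j=\|X_j\|^2/\omega.$$

Jensen's inequality and $X_j\le y(t_j)$ give, componentwise,

$$0\le\mathbb E_iX_j-X_i\le\eta\omega e\qquad(i<j).\tag{21}$$

In particular, $0\le M_0\le\dots\le M_J\le1$.

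The vector $X_j$ has at most $p=1/(\eta\omega)$ nonzero components. Hence the sum of any fixed set of its components is Lipschitz in $B(t_j)$ with constant $\sqrt{2p}\,\Lambda=o(1)$.

Let $U_j=\mathbb E_{j-1}X_j-X_{j-1}$, let $P$ be the support of $X_{j-1}$, and let $\zeta$ be the sum of the components of $X_j$ outside $P$. Then $\mathbb E_{j-1}\zeta\le|U_j|_1$. By (21) and the Gaussian variance bound,

$$|U_j|^2\le\eta\omega,\qquad\big\||U_j|_1\big\|\le m_j+o(1),\qquad\|\zeta\|\le m_j+o(1).\tag{22}$$

Put $Y_j=B(t_j)X_j/\sqrt L$. Denote its first component by $Y_j^0$ and the remaining part by $Y_j^\perp$, and let $r_j=\|Y_j^\perp\|$. Then $Y_0=0$, and $r_j\le C$ by Lemma 2.5(a).

*Step 2: the conditional mean.* Let

$$D_j=\mathbb E_{j-1}Y_j-Y_{j-1}=\frac{B(t_{j-1})U_j}{\sqrt L}+\frac{\mathbb E_{j-1}[(B(t_j)-B(t_{j-1}))X_j]}{\sqrt L}.$$

By Lemma 2.5(a) and (22), the first term has $\|\cdot\|$-norm at most $m_j+2\sqrt\eta+o(1)$.

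Test the second term against a unit vector known at time $t_{j-1}$. The result is $\sqrt{t_j-t_{j-1}}\,\mathbb E_{j-1}[\xi^{\mathrm T}X_j]/\sqrt L$, where $\xi$ is conditionally standard Gaussian. Separating $P$ from its complement and using (6),

$$\mathbb E_{j-1}[\xi^{\mathrm T}X_j]\le\sqrt{pC_0\omega}+\sqrt L\,\mathbb E_{j-1}\zeta+o(\sqrt T)\sqrt{C_0\omega}\le\sqrt L\,\big(|U_j|_1+o(1)\big).$$

Consequently, $\|D_j\|\le m_j+\varepsilon_j$ with $\varepsilon_j=\delta m_j+2\sqrt\eta+o(1)$. There are therefore numbers $c_j\ge0$ and $\sigma_j$, with $c_j^2+\sigma_j^2\le1$, such that

$$\|D_j^\perp\|\le c_jm_j+\varepsilon_j,\qquad\mathbb E(Y_j^0-Y_{j-1}^0)\le\sigma_jm_j+\varepsilon_j.\tag{23}$$

*Step 3: the conditional variance.* Put $t=t_{j-1}$ and $h=t_j-t_{j-1}$. Take two independent continuations from time $t$, and mark the second by a prime. Write the last $T$ rows of $B(t)$ and of the two increments as $\sqrt tZ_0$, $\sqrt hZ_1$ and $\sqrt hZ_2$, with independent standard Gaussian matrices. If $t=0$, the matrix $Z_0$ is auxiliary. Then

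$$\sqrt L\,(Y_j^\perp-Y_j'^{\perp})=[Z_0,Z_1,Z_2]\,z,\qquad z=\big(\sqrt t(X_j-X_j'),\ \sqrt hX_j,\ -\sqrt hX_j'\big).$$

We wish to apply (5) with three copies of $P$, but $P$ depends on $Z_0$. For each fixed $P$ of size at most $p$, let $\mathcal G_P$ be the set of matrices $Z_0$ for which this version of (5) has conditional probability at least $1-\varepsilon_n$. Markov's inequality gives $\mathbb P(\mathcal G_P)\ge1/2$ for large $n$. Hence

$$\mathbb P\big(\operatorname{dist}(Z_0,\mathcal G_P)^2>2T/\eta\big)\le\exp(-T/\eta).$$

By (4), whp the squared distance is at most $2T/\eta$ for every such $P$.

On this event, choose $\tilde Z_0\in\mathcal G_P$ for the actual support $P$, with $\|Z_0-\tilde Z_0\|_F^2\le3T/\eta$. Otherwise put $\tilde Z_0=Z_0$. Using countable dense subsets of the sets $\mathcal G_P$, we can make this choice measurable and known at time $t$. Outside an event of probability $o(1)$, inequality (5) for $[\tilde Z_0,Z_1,Z_2]$ gives

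$$|Y_j^\perp-Y_j'^{\perp}|\ge(1-\varepsilon_n)\frac{|z|}{\sqrt\omega}-2(\zeta+\zeta')-\frac{|(Z_0-\tilde Z_0)(X_j-X_j')|}{\sqrt L}.$$

Apply the conditional variance bound to each row of $Z_0-\tilde Z_0$. It shows that the last term has second moment at most $6\Lambda^2/(\eta\omega)=o(1)$. Since $|z|^2\le C\omega$ always, the exceptional event costs only $o(1)$. By (22),

$$\|Y_j^\perp-Y_j'^{\perp}\|\ge\sqrt{2\vartheta_j}-4m_j-o(1),\qquad\vartheta_j=\frac{\|z\|^2}{2\omega}=\frac t\omega\|X_j-\mathbb E_{j-1}X_j\|^2+hV_j.$$

We have $\|X_j-\mathbb E_{j-1}X_j\|\le\|y(t_j)-y(t_{j-1})\|$, so $\vartheta_j\le C\delta^2$. By (21), $\|X_{j-1}+U_j\|^2\le\omega(V_{j-1}+2\eta)$, so

$$\vartheta_j\ge t_jV_j-t_{j-1}V_{j-1}-2\eta.$$

Finally, $r_j^2=\|Y_{j-1}^\perp+D_j^\perp\|^2+\frac12\|Y_j^\perp-Y_j'^{\perp}\|^2$. Combining these estimates with (23), we obtain

$$r_j^2\ge(r_{j-1}-c_jm_j)_+^2+t_jV_j-t_{j-1}V_{j-1}-C(\delta m_j+\sqrt\eta)-o(1).\tag{24}$$

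*Step 4: summation.* Let $\lambda_j=\lambda(M_j)$ and

$$\Sigma=\lambda_JV_J-\sum_{j=1}^J(\lambda_j-\lambda_{j-1})V_{j-1}.$$

Since $t_0=0$, $t_j\le t_J=1$ and $\lambda$ increases, summation by parts gives $\sum_j\lambda_j(t_jV_j-t_{j-1}V_{j-1})\ge\Sigma$. Multiply (24) by $\lambda_j$ and sum. Lemma 3.1, (23) and $\phi>0$ give

$$\lambda(1)r_J^2-2\nu\,\mathbb EY_J^0\ge\Sigma-\int_0^1\phi-C(\delta+J\sqrt\eta)-o(1).\tag{25}$$

On $\Omega$, the vector $A-X_J$ has $l_1$ norm at most $\kappa\eta$ and squared norm at most $\eta\omega$. Thus $Y_J$ is there within $C\sqrt\eta$ of the set $\{Y:Y^0=\gamma,\ |Y^\perp|^2\le a\}$. For arbitrary $H$ and $H'\in\Omega$, the bound $W\le2\sqrt T$ for $H'$ gives

$$|Y_J(H)-Y_J(H')|\le\frac{\sqrt{C_0\omega}+(\sqrt{2pL}+2\sqrt T)\Lambda}{\sqrt L}\,\|H-H'\|_F=o(1)\,\|H-H'\|_F.$$

Since $d(H)$ has a bounded second moment, the left side of (25) is at most $\lambda(1)a-2\nu\gamma+C\sqrt\eta+o(1)$. By (11),

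$$\Sigma\le w_0^2\kappa_1+C(\delta+J\sqrt\eta)+o(1).\tag{26}$$

*Step 5: the number of assets.* Let $\pi(H)$ be the sum of the components of $A(H)$ outside its $k$ largest ones. This function vanishes on $\Omega$ and is $\sqrt k\Lambda$-Lipschitz, so $\mathbb E\pi=o(1)$. In particular, $M_J\ge1-\kappa\eta-o(1)$. With $l_j=\sqrt{\lambda_j}$, define

$$N=l_0X_0+\sum_{j=1}^Jl_j(X_j-X_{j-1})=l_JX_J-\sum_{j=1}^J(l_j-l_{j-1})X_{j-1}.$$

The first expression and (10) give

$$\mathbb E\,e^{\mathrm T}N\ge\int_0^{M_J}\sqrt\lambda\ge w_0\kappa_1-C\eta-o(1).$$

The second expression gives $N\le l_JA(H)$ componentwise, and hence $e^{\mathrm T}N\le\sqrt k\,|N|+l_J\pi(H)$.

By (21), $\mathbb E[X_i^{\mathrm T}X_j]$ differs from $\omega V_{\min\{i,j\}}$ by at most $\eta\omega$. If these differences were zero, the increments of $X_j$ would be orthogonal and $\|N\|^2$ would equal $\omega\Sigma$. The absolute values of the coefficients in the second expression sum to at most $2l_J$, so $\|N\|^2\le\omega(\Sigma+C\eta)$. It follows that

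$$\Sigma\ge w_0^2\kappa_1^2/\kappa-C\eta-o(1).$$

Compare this with (26). Letting first $n\to\infty$, then $\eta\to0$, and then $J\to\infty$, we obtain $\kappa\ge\kappa_1$. ■

## 7. Concluding remarks

In this paper, we have determined, for a Gaussian sample with many more assets than observations, both the size of the sparsest portfolio and the size of the sparsest portfolio that can be selected stably. For high return targets and tight risk bounds, namely in $\mathcal R_3$, the two agree, and a bounded number of linearization steps comes within a factor $1+\varepsilon$ of the global optimum. For the other targets covered by (iii), stability costs a fixed percentage of additional assets. There, minimizing the number of assets works against one of its original motivations.

The results have three limitations. They are asymptotic, and the proofs give no useful rate of convergence. They concern a model in which all differences between assets are due to sampling, so they describe the optimization problem and not out-of-sample gains. Finally, Theorem 2.3 restricts sensitivity and is not a lower bound on running time. Whether an unstable method, such as the basin hopping scheme of [9], can pass $\kappa_1$ in polynomial time remains open. Unequal true means and correlated residuals are further directions for research.
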